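# SHARP ORACLE INEQUALITIES FOR THE REGULARIZATION OF A SYSTEM OF MONOTONE OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solvable system of monotone equations can be regularized by one equation in which the $j$-th operator has the weight $\alpha^{\lambda_j}$. Let $\eta$ be the minimum over $\alpha$ of the error plus the usual bound for the propagated noise. We ask how close to $\eta$ one can come when $\alpha$ is chosen from the data and the noise level. Suppose that $\eta\le1$ and that the solution lies within distance one of the initial guess. In Hilbert space, explicit rules give errors of order $\eta$ for self-adjoint or commuting linear operators, $\eta^{2/3}$ for arbitrary linear operators, and $\eta^{1/2}$ for nonlinear ones. No reconstruction method improves the exponent $2/3$ for two or more equations, or the exponent $1/2$ even for one, although the operators may be exactly known and inverse-strongly monotone. In Banach spaces whose duality mapping is uniformly monotone of power $s$, the nonlinear exponent is $1/s$, and this is sharp in $\ell^s$.

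*Mathematics Subject Classification:* 47J06, 47A52, 47H05, 65J20.

*Keywords:* system of monotone equations, a posteriori parameter choice, quasi-optimality, oracle inequality.

## 1. Introduction

Throughout, $X$ is a real reflexive Banach space with strictly convex dual $X^*$, and $s\ge2$. The duality mapping $U^s:X\to X^*$ is the Gâteaux derivative of $\|x\|^s/s$, so $\|U^s(x)\|=\|x\|^{s-1}$. We require that, for some $m_U\in(0,1]$,

$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_U\|x-y\|^s,\qquad x,y\in X. \tag{1.1}$$

In a Hilbert space we always take $s=2$, $U^s=I$ and $m_U=1$. In $\ell^s$ one has $U^s(x)=(|x_i|^{s-2}x_i)_i$, and (1.1) holds with $m_U=2^{2-s}$.

Consider a solvable system

$$A_j(x)=f_j,\qquad j=1,\dots,N, \tag{1.2}$$

with monotone hemicontinuous operators $A_j:X\to X^*$. Let $x^0$ be the solution nearest to a given point $x_*$, and put $R=\|x^0-x_*\|$. The available data are monotone hemicontinuous operators $A_j^h$, elements $f_j^\delta$, and a number $\varepsilon>0$ such that

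$$\|A_j^h(x^0)-f_j^\delta\|\le\varepsilon,\qquad j=1,\dots,N. \tag{1.3}$$

In the error model of [14], the $A_j^h$ are bounded operators, $\|A_j^h(x)-A_j(x)\|\le hg(\|x\|)$ with $g$ bounded, and $\|f_j^\delta-f_j\|\le\delta$. Then (1.3) holds with $\varepsilon=\delta+h\sup g$.

Following Buong [2], Thuy [14] approximates $x^0$ by the solution $x_\alpha$ of

$$\sum_{j=1}^N\alpha^{\lambda_j}\big(A_j^h(x_\alpha)-f_j^\delta\big)+\alpha U^s(x_\alpha-x_*)=0,\qquad 0=\lambda_1<\lambda_2<\dots<\lambda_N<1. \tag{1.4}$$

This solution exists and is unique by the Browder–Minty theorem (see [1]). For inverse-strongly monotone $A_j$ and the error model above, $x_\alpha\to x^0$ when $\alpha\to0$ and $(h+\delta)/\alpha\to0$ [14, Theorem 2.1]. The parameter in [14] is a root of the generalized discrepancy equation

$$\alpha^{1+q}\big(c+\|x_\alpha-x_*\|^{s-1}\big)=(h+\delta)^p,\qquad c>0,\quad 0<p<q. \tag{1.5}$$

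Such a root has exact order $(h+\delta)^{p/(1+q)}$ [14, Theorem 2.2], so its order is fixed before the data are seen. This leads to our question: *how close can a choice of $\alpha$ made from the data come to the best choice?*

To make the question precise, put

$$\nu(\alpha)=\Big(\varepsilon\sum_{j=1}^N\alpha^{\lambda_j-1}\Big)^{1/(s-1)},\qquad \eta=\inf_{0<\alpha\le1}\big\{\|x_\alpha-x^0\|+\nu(\alpha)\big\}. \tag{1.6}$$

The term $\nu(\alpha)$ measures the propagated noise. A bound for the error of a rule in terms of $\eta$ is called an oracle inequality. The rule is quasi-optimal if its error is at most $C\eta$ (see [9, 11] and Remark 2.1).

For one linear equation, Plato and Hämarik [10] showed that a modified discrepancy principle is quasi-optimal. Plato [9] strengthened this for accretive operators in Hilbert space. For one nonlinear equation, a posteriori rules have been analysed under source or structural conditions [6, 12, 13]. These rules include Lepskii's balancing principle [7], treated in [6]. For systems, residual-type rules and convergence rates appear in [3, 14]. We know of no earlier oracle inequality for (1.4) with $N\ge2$.

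In this paper we prove the following bounds, stated here for $R\le1$ and $\eta\le1$. They need no source condition and no differentiability.

| Monotone operators | Space | Error |
|---|---|---|
| linear, self-adjoint or commuting | Hilbert | $O(\eta)$ |
| linear | Hilbert | $O(\eta^{2/3})$ |
| nonlinear | satisfying (1.1) | $O(\eta^{1/s})$ |

The exponent $2/3$ is optimal for $N\ge2$, and the exponent $1/s$ is optimal in $\ell^s$ for every $N$. In particular, quasi-optimality does not extend from one linear equation to two. For linear systems we also find the exact dependence of the loss on the noise level, on $\lambda_2$, and on the asymmetry of the operators. Section 3 shows that neither (1.5) nor the balancing principle satisfies such bounds uniformly in the operators.

We shall use two definitions.

**Definition 1.1.** An operator $A$ is inverse-strongly monotone with constant $m>0$ if $m\|A(x)-A(y)\|^2\le\langle A(x)-A(y),x-y\rangle$ for all $x,y$.

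**Definition 1.2.** A *method* is any map that assigns a point of $X$ to the data $(A_j^h,f_j^\delta,x_*,\varepsilon)$. Its output need not be one of the points $x_\alpha$. For a class $\mathcal C$ of $N$-tuples of operators, put

$$\mathcal E(\mathcal C,\varepsilon,t)=\inf_{\text{methods}}\ \sup\ \|\text{output}-x^0\|.$$

The supremum is over all problems (1.2), (1.3) with $(A_j^h)=(A_j)\in\mathcal C$, $R\le1$ and $\eta\le t$.

## 2. Main results

Put $M_\alpha(x)=\sum_j\alpha^{\lambda_j-1}(A_j^h(x)-f_j^\delta)$. This operator is monotone, and (1.3), (1.4) give

$$M_\alpha(x_\alpha)+U^s(x_\alpha-x_*)=0,\qquad \|M_\alpha(x^0)\|\le\nu(\alpha)^{s-1}. \tag{2.1}$$

Note that $\varepsilon/\alpha\le\nu(\alpha)^{s-1}\le N\varepsilon/\alpha$ for $0<\alpha\le1$.

**Lemma 2.1.** *For every $y\in X$,*

$$m_U\|x_\alpha-y\|^{s-1}\le\|M_\alpha(y)+U^s(y-x_*)\|. \tag{2.2}$$

*The map $\alpha\mapsto x_\alpha$ is continuous, and the infimum in (1.6) is attained.*

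*Proof.* Subtract the equation in (2.1) from $M_\alpha(y)+U^s(y-x_*)$ and pair the result with $y-x_\alpha$. Monotonicity and (1.1) give (2.2). For $y=x_\beta$, the right side of (2.2) equals $\|M_\alpha(x_\beta)-M_\beta(x_\beta)\|$, which tends to zero as $\alpha\to\beta$. The infimum is attained because $\nu(\alpha)\to\infty$ as $\alpha\to0$. □

**Remark 2.1.** Let $X$ be a Hilbert space, let the operators be exact, and let $\bar x_\alpha$ solve (1.4) with exact right-hand sides. By (2.2), $\|x_\alpha-\bar x_\alpha\|\le\nu(\alpha)$. Hence $\eta$ is within a factor two of

$$\inf_{0<\alpha\le1}\{\|\bar x_\alpha-x^0\|+\nu(\alpha)\}.$$

For $N=1$ this is the benchmark of weak quasi-optimality in [9], restricted to $\alpha\le1$.

Our first rule uses only $\|x_\alpha-x_*\|$, the quantity that occurs in (1.5). Put $K=1+2s^2/m_U$. The *norm rule* chooses

$$\hat\alpha\in\operatorname*{arg\,max}_{0<\alpha\le1}\big\{\|x_\alpha-x_*\|^s-K\nu(\alpha)^s\big\}. \tag{2.3}$$

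It minimizes an upper bound for the error, an idea familiar from the linear theory [4].

**Theorem 2.1.** *Assume (1.1) and (1.3). Then $\hat\alpha$ exists, and*

$$\frac{m_U}{2}\|x_{\hat\alpha}-x^0\|^s\le\inf_{0<\alpha\le1}\big\{s\langle U^s(x^0-x_*),x^0-x_\alpha\rangle+K\nu(\alpha)^s\big\}\le sR^{s-1}\eta+K\eta^s. \tag{2.4}$$

*Proof.* Integrating (1.1) along a segment gives

$$\|b\|^s\ge\|a\|^s+s\langle U^s(a),b-a\rangle+m_U\|b-a\|^s.$$

Take $a=x_\alpha-x_*$ and $b=x^0-x_*$, and write $e=\|x_\alpha-x^0\|$ and $\nu=\nu(\alpha)$. By (2.1),

$$\langle U^s(a),b-a\rangle=\langle M_\alpha(x_\alpha),x_\alpha-x^0\rangle\ge\langle M_\alpha(x^0),x_\alpha-x^0\rangle\ge-\nu^{s-1}e.$$

Distinguishing whether or not $e^{s-1}\ge(2s/m_U)\nu^{s-1}$, we find

$$s\nu^{s-1}e\le\frac{m_U}2e^s+(K-1)\nu^s. \tag{2.5}$$

Therefore

$$\Delta(\alpha):=R^s-\|x_\alpha-x_*\|^s+K\nu(\alpha)^s\ge\frac{m_U}{2}\|x_\alpha-x^0\|^s+\nu(\alpha)^s.$$

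The function $\Delta$ is continuous and tends to infinity at zero, so it has a minimizer. Since $R$ does not depend on $\alpha$, its minimizers are exactly the points (2.3).

By convexity,

$$R^s-\|x_\alpha-x_*\|^s\le s\langle U^s(x^0-x_*),x^0-x_\alpha\rangle.$$

This proves the first inequality in (2.4). For the second, take the parameter that attains $\eta$. □

The norm rule also improves the rates of [14] under the hypotheses used there.

**Corollary 2.1.** *Assume (1.1) and the error model of [14], with $\varepsilon=\delta+h\sup g$. Let all $A_j$ be inverse-strongly monotone. Suppose that $A_1$ is Fréchet differentiable at $x^0$, that $U^s(x^0-x_*)=A_1'(x^0)^*z$ for some $z\in X$, and that*

$$\|A_1(y)-f_1-A_1'(x^0)(y-x^0)\|\le\tilde\tau\|A_1(y)-f_1\|$$

*for $y$ near $x^0$. Then $\|x_{\hat\alpha}-x^0\|=O(\varepsilon^{1/(2s-1)})$.*

*Proof.* Take $\alpha=\varepsilon^{s/(2s-1)}$, so that $\nu(\alpha)^s=O(\alpha)$. Put $r=\|A_1(x_\alpha)-f_1\|$ and $e=\|x_\alpha-x^0\|$. By [14, Theorem 2.1], $x_\alpha\to x^0$. Hence, for small $\varepsilon$,

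$$T:=\langle U^s(x^0-x_*),x^0-x_\alpha\rangle\le(1+\tilde\tau)\|z\|r.$$

Let $m$ be the constant of $A_1$. Pairing (2.1) with $x_\alpha-x^0$ gives

$$mr^2/\alpha+m_Ue^s\le T+\nu(\alpha)^{s-1}e.$$

With (2.5) this yields $r^2\le C(\alpha r+\alpha^2)$. Thus $r=O(\alpha)$ and $T\le C'\alpha$. Now apply the first inequality in (2.4). □

For $N\ge2$, the exponents in [14, Theorem 2.3 and Remark 2.1] are at most $\lambda_2/(s+(s-1)\lambda_2)$, which is less than $1/(2s-1)$. For one equation in Hilbert space, the rate $\varepsilon^{1/3}$ is known [6, 8].

We turn to linear systems in a Hilbert space $H$. As in the classical residual method, let

$$\Sigma=\{x\in H:\ \|A_j^hx-f_j^\delta\|\le\varepsilon,\ j=1,\dots,N\}.$$

This set is closed and convex, and it contains $x^0$. The *distance rule* chooses

$$\tilde\alpha\in\operatorname*{arg\,min}_{0<\alpha\le1}\big\{\operatorname{dist}(x_\alpha,\Sigma)+\nu(\alpha)\big\}. \tag{2.6}$$

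A minimizer exists by the argument of Lemma 2.1.

**Theorem 2.2.** *Let $L_j=A_j^h$ be bounded linear monotone operators on $H$, and assume (1.3).*

*(i) One always has $\|x_{\tilde\alpha}-x^0\|\le(15+7\Gamma^{1/3})\eta$, where*

$$\Gamma=\min\Big\{\frac R\eta,\ \sum_{j=2}^N\|L_j\|\Big(\frac\eta\varepsilon\Big)^{1-\lambda_j}\Big\}.$$

*(ii) If $\|L_j^*v\|\le\kappa\|L_jv\|$ for all $j$ and $v$, then $\|x_{\tilde\alpha}-x^0\|\le(2+\sqrt{1+4\kappa})\eta$. For self-adjoint or normal operators one can take $\kappa=1$.*

*(iii) If the $L_j$ commute, then $\|x_{\tilde\alpha}-x^0\|\le9\eta$.*

*Proof.* Let $\alpha$ attain $\eta$, put $\beta=\tilde\alpha$, and let $y$ be the projection of $x_\beta$ onto $\Sigma$. Set

$$e=x_\alpha-x^0,\qquad e'=x_\beta-y,\qquad d=y-x^0,\qquad z=\|d\|/\eta.$$

Since $x^0,y\in\Sigma$, the choice (2.6) gives

$$\|e\|+\nu(\alpha)=\eta,\qquad \|e'\|+\nu(\beta)\le\eta,\qquad \|L_jd\|\le2\varepsilon.$$

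The error $\|x_\beta-x^0\|$ is at most $(z+1)\eta$, so it suffices to bound $z$.

Put $B_\alpha=\sum_j\alpha^{\lambda_j-1}L_j$. Equation (2.1) at $\alpha$ and at $\beta$ reads

$$x_*-x^0=B_\alpha e+\xi,\qquad x_*-y=B_\beta e'+\xi'. \tag{2.7}$$

Here $\xi=e+M_\alpha(x^0)$ and $\xi'=e'+M_\beta(y)$ have norms at most $\eta$. Let $\gamma=\min\{\alpha,\beta\}$ and define

$$P_j=\gamma^{\lambda_j-1}L_j,\quad a_j=(\gamma/\alpha)^{1-\lambda_j},\quad b_j=(\gamma/\beta)^{1-\lambda_j},\quad w_j=a_je-b_je'.$$

Then $0<a_j,b_j\le1$. Subtracting the identities (2.7), we obtain

$$d=\sum_jP_jw_j+\xi-\xi',\qquad \|w_j\|\le2\eta,\qquad \sum_j\|P_jd\|\le2\nu(\gamma)\le2\eta. \tag{2.8}$$

In particular,

$$\|d\|^2\le2\eta\|d\|+\sum_j\langle P_jw_j,d\rangle. \tag{2.9}$$

(i) Put $W=\sum_j\langle P_jw_j,w_j\rangle$. The symmetric part of $P_1\oplus\dots\oplus P_N$ is nonnegative. The Cauchy–Schwarz inequality for this form gives

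$$\sum_j\big(\langle P_jw_j,d\rangle+\langle P_jd,w_j\rangle\big)\le2\Big(W\sum_j\langle P_jd,d\rangle\Big)^{1/2}.$$

By (2.8), it follows that

$$\sum_j\langle P_jw_j,d\rangle\le4\eta^2+2\sqrt{2\eta\|d\|W}. \tag{2.10}$$

We estimate $W$ in two ways. First, use $a_j^2\le a_j$, $b_j^2\le b_j$ and (2.7):

$$W\le2\langle B_\alpha e,e\rangle+2\langle B_\beta e',e'\rangle\le2\eta(R+\eta)+2\eta(R+\|d\|+\eta)=2\eta^2(z+2+2R/\eta).$$

Second, put $\Lambda=\sum_{j\ge2}\|P_j\|$. Solving the identity in (2.8) for $P_1w_1$ shows that

$$\sum_j\|P_jw_j\|\le\|d\|+2\eta+4\eta\Lambda.$$

Hence $W\le2\eta^2(z+2+4\Lambda)$. Moreover, $\varepsilon/\gamma\le\nu(\gamma)\le\eta$, so $\Lambda\le\sum_{j\ge2}\|L_j\|(\eta/\varepsilon)^{1-\lambda_j}$.

Together, the two estimates give $W\le2\eta^2(z+2+4\Gamma)$. Inserting this into (2.9) and (2.10), we get

$$z^2\le2z+4+4\sqrt{z(z+2+4\Gamma)}\le6z+8+8\sqrt{z\Gamma}.$$

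If $z\ge14$, then $6z+8\le z^2/2$, and so $z^3\le256\Gamma$. Thus $z\le\max\{14,7\Gamma^{1/3}\}$.

(ii) By (2.8), the sum in (2.9) is at most $\sum_j\|w_j\|\|P_j^*d\|\le4\kappa\eta^2$. Hence $z^2\le2z+4\kappa$, that is, $z\le1+\sqrt{1+4\kappa}$.

(iii) We apply both resolvents to $d$; compare the use of commuting smoothers in [5]. Put $J_\alpha=(I+B_\alpha)^{-1}$. Monotonicity gives $\|J_\alpha\|\le1$ and $\|J_\alpha B_\alpha\|\le1$. By (2.7) and commutativity, $\|J_\alpha J_\beta d\|\le4\eta$. Also,

$$\|d-J_\alpha J_\beta d\|=\|J_\alpha B_\alpha d+J_\alpha J_\beta B_\beta d\|\le2\nu(\alpha)+2\nu(\beta)\le4\eta.$$

Thus $z\le8$. □

**Remark 2.2.** Neither rule needs $R$, $\eta$ or $\kappa$. Theorems 2.1 and 2.2 remain true, with the same proofs, if $(0,1]$ is replaced by a finite subset in both (1.6) and the rule.

For the lower bounds we use the standard device of two solutions that fit the same data. An *$(\varepsilon,t)$-pair* in a normed plane consists of:

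- positively homogeneous operators $A_j=A_j^h$, inverse-strongly monotone with constant $1$, with $A_1$ strongly monotone;
- points $x_*,y^+,y^-$ such that $x_*$, $y^\pm$ and $y^\pm-x_*$ lie in the unit ball;
- data $f_j^\delta$ and parameters $\gamma^\pm\in(0,1]$ such that

$$\|A_j(y^\pm)-f_j^\delta\|\le\varepsilon\quad\text{for all }j,\qquad \|x_{\gamma^\pm}-y^\pm\|+\nu(\gamma^\pm)\le t. \tag{2.11}$$

We call $\|y^+-y^-\|$ the *gap* of the pair.

For $1\le\kappa\le\infty$, let $\mathcal L_\kappa$ be the class of $N$-tuples of linear operators on a Hilbert space that are inverse-strongly monotone with constant $1$ and satisfy $\|A_j^*v\|\le\kappa\|A_jv\|$. The last condition is omitted when $\kappa=\infty$. Put

$$\omega_\kappa(\varepsilon,t)=t\,\min\big\{\kappa^{1/2},\ t^{-1/3},\ (t/\varepsilon)^{(1-\lambda_2)/3}\big\}.$$

**Lemma 2.2.** *Let $N\ge2$ and $4N\varepsilon\le t\le1$. The Euclidean plane has an $(\varepsilon,t)$-pair with operators in $\mathcal L_\kappa$ and gap at least $c_0\,\omega_\kappa(\varepsilon,t)$, where $c_0>0$ depends only on $N$ and $\lambda_2$. For fixed $t$, the parameters $\gamma^\pm$ and the norms $\|A_j\|$ tend to zero with $\varepsilon$.*

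*Proof.* Write $\lambda=\lambda_2$ and set

$$x_*=0,\quad \alpha=\frac{2N\varepsilon}t,\quad \gamma^+=\alpha,\quad\gamma^-=2\alpha,\quad G=\min\big\{(\kappa/2)^{1/2},\,t^{-1/3},\,\alpha^{(\lambda-1)/3}\big\}.$$

Then $\gamma^\pm\le1$, $\nu(\gamma^\pm)\le t/2$ and $tG\ge\omega_\kappa(\varepsilon,t)/(2N)$. It suffices to obtain a gap of order $tG$.

Suppose first that $G\ge1$. Define

$$P=\begin{pmatrix}G^3&0\\ G&G^{-1}\end{pmatrix},\quad Q=\begin{pmatrix}G^3&0\\0&0\end{pmatrix},\quad A_1=\frac\alpha6P,\quad A_2=\frac{\alpha^{1-\lambda}}6Q,$$

and let $A_j=0$ for $j\ge3$. For $v=(v_1,v_2)$,

$$\langle Pv,v\rangle\ge\tfrac12(G^3v_1^2+G^{-1}v_2^2),\qquad \|Pv\|^2\le3G^3(G^3v_1^2+G^{-1}v_2^2).$$

So $A_1$ is strongly monotone and $\|A_1v\|^2\le\alpha G^3\langle A_1v,v\rangle$, where $\alpha G^3\le1$. The operator $A_2$ is self-adjoint and nonnegative, with norm at most $1/6$. Furthermore,

$$P^*P^{-1}=\begin{pmatrix}0&G^2\\-G^{-2}&1\end{pmatrix}$$

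has norm at most $2G^2\le\kappa$. Thus the tuple belongs to $\mathcal L_\kappa$. All its norms are at most $\alpha^{1-\lambda}/t$.

Put $k=tG^3/(12N)$, $u=(k,0)$ and $f_j^\delta=A_ju$. Then $B_{\gamma^\pm}=a^\pm P+b^\pm Q$, where

$$a^+=b^+=\tfrac16,\qquad a^-=\tfrac1{12},\qquad b^-=\tfrac{2^\lambda}{12}.$$

Solving the triangular system $(I+B_\gamma)(u-x_\gamma)=u$ gives $x_{\gamma^\pm}=(k-\zeta^\pm,\vartheta^\pm)$, with

$$\zeta^\pm=\frac{k}{1+(a^\pm+b^\pm)G^3}\le\frac t2,\qquad \vartheta^\pm=\frac{tG}{12N}\cdot\frac{a^\pm}{(a^\pm+b^\pm+G^{-3})(1+a^\pm/G)}.$$

Let $y^\pm=(k,\vartheta^\pm)$. Since $tG\le tG^3\le1$, these points lie in the unit ball. We have $A_2(y^\pm-u)=0$ and

$$\|A_1(y^\pm-u)\|=\frac{\alpha\vartheta^\pm}{6G}\le\varepsilon.$$

Thus (2.11) holds.

As $G\to\infty$, the last fraction in $\vartheta^+$ tends to $1/2$, while that in $\vartheta^-$ tends to $1/(1+2^\lambda)<1/2$. Hence there is $G_0\ge1$, depending only on $\lambda$, such that the gap is at least $c(N,\lambda)\,tG$ whenever $G\ge G_0$.

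If $G<G_0$, take instead $A_1=\varepsilon I$, $A_j=0$ for $j\ge2$, $f_j^\delta=0$ and $y^\pm=(\pm t/2,0)$. Then $x_\gamma=0$, condition (2.11) holds, and the gap is $t\ge tG/G_0$. □

**Lemma 2.3.** *Let $N\ge1$ and $16(6N\varepsilon)^{1/s}\le t\le1$. The plane with the $\ell^s$ norm has an $(\varepsilon,t)$-pair with gap at least $4^{-s-1}t^{1/s}$, in which $A_1$ is the gradient of a convex function and $A_j=0$ for $j\ge2$. For fixed $t$, the parameters $\gamma^\pm$ and the Lipschitz constant of $A_1$ tend to zero with $\varepsilon$.*

*Proof.* Put $D=t^{1/s}/2$, $b=D^{s-1}$, $a=4^{-s}$, and

$$\gamma^-=N\varepsilon(2/t)^{s-1},\qquad\gamma^+=2\gamma^-/a,\qquad k=\gamma^+D^{-s}=16^sN\varepsilon/t^s\le\tfrac16.$$

Then $\gamma^\pm\le1$ and $\nu(\gamma^\pm)\le t/2$. Take $x_*=(1/2,0)$, $f_j^\delta=0$ and

$$A_1(v)=k(v_1)_+\,(1,0)+k(v_1-bv_2)_+\,(1,-b)+\sigma(v_1,v_2),$$

where $0\le\sigma\le\min\{\varepsilon,1/12\}$.

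This operator is a sum of four terms $\phi_i(\langle l_i,v\rangle)l_i$, where $\phi_i$ is nondecreasing with Lipschitz constant $k_i$, and $\sum_ik_i\|l_i\|^2\le5k+2\sigma\le1$. It is therefore the gradient of a convex function. The Cauchy–Schwarz inequality gives

$$\|A_1(v)-A_1(w)\|^2\le(5k+2\sigma)\langle A_1(v)-A_1(w),v-w\rangle.$$

Consider first $\sigma=0$. With $\mu=k/\gamma$, the point $v=x_\gamma$ satisfies

$$\begin{aligned}\mu(v_1)_++\mu(v_1-bv_2)_+&=|\tfrac12-v_1|^{s-2}(\tfrac12-v_1),\\ \mu b(v_1-bv_2)_+&=|v_2|^{s-2}v_2.\end{aligned}$$

If $v_1\le bv_2$, the second equation gives $v_2=0$. Then $v_1\le0$, which contradicts the first equation. Hence

$$0<bv_2<v_1\le1/\mu.$$

For $\gamma=\gamma^-$ we have $\mu=2D^{-s}/a$, so $v_1\le D^s$ and $v_2\le aD/2$.

For $\gamma=\gamma^+$ we have $\mu=D^{-s}$, so $v_1\le D^s\le1/4$ and $v_2\le D$. The first equation yields $2\mu v_1\ge4^{1-s}$, that is, $v_1\ge2aD^s$. If $bv_2\ge v_1/2$, then $v_2\ge aD$. Otherwise the second equation gives $v_2^{s-1}\ge aD^{s-1}$, and again $v_2\ge aD$.

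Let $y^\pm$ be obtained from these two solutions by replacing the first coordinate with zero. They lie within $D^s\le t/4$ of the respective solutions, and $\|y^\pm-x_*\|\le1$. Their gap is at least $aD/2=4^{-s-1}t^{1/s}$.

Finally, keep $y^\pm$ fixed and choose $\sigma>0$ so small that $x_{\gamma^\pm}$ move by at most $t/4$. This is possible by (2.2). Now $A_1$ is strongly monotone, $\|A_1(y^\pm)\|\le\sigma\le\varepsilon$, and (2.11) holds. □

We can now answer the question of Section 1. The sign $\asymp$ denotes a two-sided bound up to positive constants.

**Theorem 2.3.** *(i) Let $H$ be a Hilbert space with $\dim H\ge2$. Let $N\ge2$, $1\le\kappa\le\infty$ and $4N\varepsilon\le t\le1$. Then*

$$\mathcal E(\mathcal L_\kappa,\varepsilon,t)\asymp t\,\min\big\{\kappa^{1/2},\ t^{-1/3},\ (t/\varepsilon)^{(1-\lambda_2)/3}\big\},$$

*with constants depending only on $N$ and $\lambda_2$. The distance rule attains this order.*

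*(ii) Let $X=\ell^s$, $N\ge1$ and $16(6N\varepsilon)^{1/s}\le t\le1$. Let $\mathcal N$ consist of all $N$-tuples of inverse-strongly monotone operators with constant $1$. Then*

$$\mathcal E(\mathcal N,\varepsilon,t)\asymp t^{1/s},$$

*with constants depending only on $s$. The norm rule attains this order.*

*Proof.* In (i) we have $\|A_j\|\le1$ and $\varepsilon\le\eta\le t$. Parts (i) and (ii) of Theorem 2.2 bound the error by $C\omega_\kappa(\varepsilon,\eta)$, and $\omega_\kappa$ increases in its second argument. The upper bound in (ii) follows from (2.4).

For the lower bounds, take the pairs of Lemmas 2.2 and 2.3. Place them in a coordinate plane, and compose the operators with the projection onto that plane. This does not change the regularized solutions.

Each point $y^\pm$ is the solution nearest to $x_*$ of the system with $f_j=A_j(y^\pm)$. By (2.11), both systems satisfy (1.3) with the same data, and both have $R\le1$ and $\eta\le t$. A method returns the same point for the two systems. Its error is therefore at least half the gap for one of them. □

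In these lower bounds the operators depend on $\varepsilon$. The next theorem shows that, in Hilbert space, the exponents cannot be improved even if the constants may depend on the operators and on the solution.

**Theorem 2.4.** *Let $H=\ell^2$, and consider either of the following cases:*

*(a) $N\ge2$ and $\theta_0=2/3$;*

*(b) $N\ge1$ and $\theta_0=1/2$.*

*There are a point $x_*$ and inverse-strongly monotone operators $A_1,\dots,A_N$ with the following property. For every method there are a uniquely solvable system (1.2) with $R\le1$ and noisy right-hand sides with levels $\varepsilon_n\to0$ such that the corresponding values $\eta_n$ tend to zero, while the outputs $z_n$ satisfy*

$$\frac{\|z_n-x^0\|}{\eta_n^{\theta}}\to\infty\qquad\text{for every }\theta>\theta_0.$$

*The operators are given exactly. They are compact and linear in case (a), and gradients of convex functions in case (b).*

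*Proof.* We use Lemma 2.2 with $\kappa=\infty$ in case (a), and Lemma 2.3 with $s=2$ in case (b).

Start with $r_1=1/2$. Given $r_n$, put $t_n=r_n^n$. Choose a $(\delta_n,t_n)$-pair, with entries $A_j^{(n)},x_*^{(n)},f_j^{(n)},y_n^\pm,\gamma_n^\pm$. Let $\mu_n>0$ be the strong monotonicity constant of $A_1^{(n)}$. By taking $\delta_n\le t_n$ small enough, we ensure that:

- the gap is at least $c_1t_n^{\theta_0}$, with $c_1>0$ independent of $n$;
- all $A_j^{(n)}$ have Lipschitz constants at most $1/n$;
- $\gamma_n^\pm\sum_{i<n}\mu_i^{-1}\le r_nt_n$.

Then put $r_{n+1}=r_n\delta_n/2$. It follows that

$$r_n\le2^{-n},\qquad\sum_{i>n}r_i\le r_n\delta_n\le r_nt_n. \tag{2.12}$$

Regard $H$ as an orthogonal sum of planes, and define

$$A_j=\bigoplus_nA_j^{(n)},\qquad x_*=(r_nx_*^{(n)})_n.$$

These operators are inverse-strongly monotone with constant $1$, and $A_1$ is injective. In case (a) they are compact, since the norms of their blocks tend to zero. In case (b), $A_1$ is the gradient of the sum of the block potentials, and the other operators vanish.

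Fix a method. The solution will be $x^0=(r_ny_n)_n$ with $y_n\in\{y_n^+,y_n^-\}$, so $R\le1$. At stage $n$, give the method the level $\varepsilon_n=2r_n\delta_n$ and the right-hand sides

$$\big(r_1A_j^{(1)}(y_1),\dots,r_{n-1}A_j^{(n-1)}(y_{n-1}),\ r_nf_j^{(n)},\ 0,0,\dots\big).$$

By homogeneity and (2.12), they are within $\varepsilon_n$ of $A_j(x^0)$, whatever $y_n,y_{n+1},\dots$ will be. They depend only on $y_1,\dots,y_{n-1}$. We may therefore choose $y_n$ after seeing the $n$-th block of $z_n$, in such a way that

$$\|z_n-x^0\|\ge\tfrac12c_1r_nt_n^{\theta_0}.$$

To bound $\eta_n$, let $\gamma$ be the parameter $\gamma_n^\pm$ belonging to $y_n$. Equation (1.4) splits into blocks.

- In a block $i<n$ the data are exact. Pairing the equation with the error and using strong monotonicity bounds that error by $\gamma/\mu_i$.
- In block $n$ the error is at most $r_nt_n$, by homogeneity and (2.11).
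- In a block $i>n$ the data vanish and $A_j^{(i)}(0)=0$. The regularized solution has norm at most $r_i$, so its error is at most $2r_i$.

Hence $\|x_\gamma-x^0\|\le4r_nt_n$. At level $\varepsilon_n$ we also have $\nu(\gamma)\le2r_nt_n$. Thus $\eta_n\le6r_nt_n\le6t_n$, and

$$\frac{\|z_n-x^0\|}{\eta_n^\theta}\ge\frac{c_1}{2\cdot6^\theta}\,r_n^{\,1-n(\theta-\theta_0)}\to\infty.\qquad□$$

**Remark 2.3.** The loss in the linear case requires both asymmetric operators and unequal weights. Theorem 2.2(ii) excludes it for self-adjoint operators. If all $\lambda_j$ were zero, then $B_\alpha$ and $B_\beta$ would commute, and the proof of Theorem 2.2(iii) would exclude it for arbitrary linear monotone operators.

## 3. Examples

We show that two established rules can have errors bounded away from zero while $\eta\to0$. In both examples the operators depend on $\varepsilon$, are linear, and are inverse-strongly monotone with constant $1$ for small $\varepsilon$. We take $h=0$, $\delta=\varepsilon$, $f_j=f_j^\delta=0$, $x^0=0$ and $R=1$. By Theorems 2.1 and 2.2, the errors of the norm rule and the distance rule tend to zero in both examples.

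**Example 3.1 (generalized discrepancy principle).** Let $H=\mathbb R$, $N=1$, $x_*=1$ and $A_1x=\varepsilon^ax$, where $p/(1+q)<a<1$. Then $x_\alpha=\alpha/(\alpha+\varepsilon^a)$. The choice $\alpha=\varepsilon^{(1+a)/2}$ shows that $\eta\le2\varepsilon^{(1-a)/2}$. Every root of (1.5), however, satisfies $\alpha\ge(\varepsilon^p/(c+1))^{1/(1+q)}$. Its error therefore tends to $1$.

**Example 3.2 (balancing principle).** On the grid $\{2^i\varepsilon:i\ge0\}\cap(0,1]$, this principle selects the largest $\alpha$ such that

$$\|x_\alpha-x_\beta\|\le C_0\nu(\beta)\qquad\text{for all grid points }\beta\le\alpha,$$

where $C_0$ is fixed (see [6, 7]).

Let $H=\mathbb R^3$ with standard basis $e_1,e_2,e_3$. Take $N=2$, $\lambda=\lambda_2$, $x_*=e_1$, and

$$A_jx=k_j\,e_j\times x+2k_j^2x,\qquad k_2=\varepsilon^{2(1-\lambda)/3},\qquad k_1=k_2\,\varepsilon^{5\lambda/6}.$$

Equation (1.4) becomes $bx+w\times x=e_1$, where

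$$w=(k_1\alpha^{-1},\,k_2\alpha^{\lambda-1},\,0),\qquad b=1+2k_1^2\alpha^{-1}+2k_2^2\alpha^{\lambda-1}.$$

Decomposing $e_1$ along $w$ and its orthogonal complement gives

$$\|x_\alpha\|^2=\frac{b^2+w_1^2}{b^2(b^2+w_1^2+w_2^2)},\qquad \frac{w_1}{w_2}=\Big(\frac{\varepsilon^{5/6}}\alpha\Big)^\lambda.$$

As $\varepsilon\to0$, we have $b\to1$ uniformly for $\alpha\in[\varepsilon,1]$. At $\alpha=\varepsilon^{3/4}$ we have $w_2\to\infty$, $w_1/w_2\to0$ and $\nu(\alpha)\to0$. Hence $\eta\to0$.

On the other hand, $\|x_\alpha\|\ge1/(\sqrt2\,b)$ for $\varepsilon\le\alpha\le\varepsilon^{5/6}$. Let $\beta$ be the largest grid point in this interval, so that $\nu(\beta)\le4\varepsilon^{1/6}$. Either the selected parameter is at most $\beta$, or the selected solution lies within $4C_0\varepsilon^{1/6}$ of $x_\beta$. In both cases the error is at least $1/\sqrt2-o(1)$.
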